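\documentclass[10pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\absn}[1]{\|#1\|_{\mathrm{abs}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newenvironment{cpf}{\begin{trivlist}\item[]{\em Proof of claim. }}{\hfill$\diamond$\end{trivlist}}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1. #2.}\ }

\title{Total Unimodularity and Concave Quadratic Programming\\ with Many Nonlinear Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A separable concave quadratic function can be minimized over a totally unimodular polytope, with error $\epsilon$ times its range, in polynomial time when the number $k$ of nonlinear variables is fixed. We study the case where $k$ is part of the input. Small errors are then out of reach, and we write $\epsilon=1-1/\alpha$.
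For the continuous problem we obtain $\alpha=O(\min\{U,\sqrt k\}\log^9 (m+k))$ in deterministic polynomial time. Here $m$ is the number of inequalities, the right-hand side is integral, and $U$ bounds the width of the polytope along each nonlinear variable. In particular, $\alpha$ is polylogarithmic for bounded $U$.
The same guarantee holds for the integer problem if the entries of the right-hand side have a common divisor larger than one. Without that condition the integer problem is much harder: $\alpha=k+1$ is attainable, and $\alpha=k^{1-\eta}$ is NP-hard for every fixed $\eta\in(0,1)$, even with $U\le2$. For separable indefinite quadratics over the same integer sets we obtain $\alpha=O(k^2)$.
The main tool is an extension of the localization theorem for electrical flows from graphs to all regular matroids.
\end{abstract}

\noindent\emph{Key words:} quadratic programming, concave minimization, approximation algorithm, total unimodularity, regular matroid, electrical flow

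\section{Introduction}

Throughout the paper, $W\in\Z^{m\times n}$ is totally unimodular (TU), $w\in\Z^m$, and
\[
P:=\{x\in\R^n: Wx\le w\}
\]
is nonempty and bounded. Given $1\le k\le n$, $q\in\Z^k_{>0}$ and $h\in\Z^n$, we set
\[
Q(x):=\sum_{i=1}^k q_ix_i^2,\qquad f(x):=-Q(x)+h^\top x .
\]
We are interested in the two problems
\begin{align}
&\min\{f(x): x\in P\cap\Z^n\}, \tag{IQP}\label{IQP}\\
&\min\{f(x): x\in P\}. \tag{CQP}\label{CQP}
\end{align}
The vertices of $P$ are integral and $f$ is concave, so the problems have the same optimal value $f_{\min}$. Both are NP-hard, and both include network flow problems with concave quadratic arc costs.

For either problem, let $f_{\max}$ be the largest value of $f$ on its feasible set. A feasible point $x$ is \emph{$\epsilon$-approximate} if
\[
f(x)-f_{\min}\le\epsilon\,(f_{\max}-f_{\min}).
\]
The value $f_{\max}$ can be smaller for \eqref{IQP} than for \eqref{CQP}, which makes the requirement for \eqref{IQP} the stronger one.

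For fixed $k$, an $\epsilon$-approximate solution can be computed in time polynomial in the input size and in $1/\epsilon$. This is due to Vavasis \cite{Vav92} for \eqref{CQP} and to Del Pia \cite{DP19} for \eqref{IQP}. Both algorithms search a $k$-dimensional mesh. They therefore take exponential time when, for instance, every arc of a network has economies of scale. We ask what total unimodularity is worth when $k$ is unrestricted, and whether the integer and the continuous problem remain equally tractable.

We call $f_{\max}-f(x)$ the \emph{gain} of $x$. We say that $x$ has \emph{ratio} $\alpha$ if its gain is at least $(f_{\max}-f_{\min})/\alpha$, that is, if $x$ is $(1-1/\alpha)$-approximate. The maximum cut problem is the special case with $y\in[0,1]^V$, $x_{uv}=y_u-y_v$ for every edge $uv$, and $f=-\sum x_{uv}^2$. Hence every constant ratio below $17/16$ is NP-hard \cite{Has01}, and the issue is how slowly $\alpha$ can be made to grow.

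If $w=0$, then $P=\{0\}$, so we assume $w\ne0$. Let $g$ be the greatest common divisor of the entries of $w$, and define
\[
N:=m+k,\qquad U:=\max\Big\{1,\ \frac1g\max_{i\le k}\ \max_{x,y\in P}\,(x_i-y_i)\Big\}.
\]
Our main result reads as follows.

\begin{theorem}\label{th:main}
There is a deterministic polynomial-time algorithm that finds a point of $P\cap\Z^n$ with ratio
\[
\alpha=O\big(\min\{U,\sqrt k\}\,\log^9N\big)
\]
for \eqref{CQP}. If $g\ge2$, the point has ratio $\alpha$ for \eqref{IQP} as well.
\end{theorem}

For an arbitrary constraint matrix, the best ratio for \eqref{CQP} that we are aware of is $O(k/\log k)$; see Section~\ref{sec:problems}. When $N$ is polynomial in $k$, Theorem~\ref{th:main} lowers the exponent of $k$ to $1/2$ on all TU instances, and it gives a polylogarithmic ratio when $U$ is bounded. The variables that appear only linearly may have arbitrarily large ranges. For network flows we get the next statement.

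\begin{corollary}\label{cor:flow}
Consider the minimum cost flow problem on a digraph with $a\ge2$ arcs, integral supplies, positive integral capacities at most $C$, and a concave quadratic cost on every arc. An integral flow with ratio $O(\min\{C,\sqrt a\}\log^9a)$, measured against the range of the cost over all real flows, can be found in polynomial time.
\end{corollary}

\subsection{The integer problem with an arbitrary right-hand side}

The condition $g\ge2$ in Theorem~\ref{th:main} cannot be removed unless $\mathrm P=\mathrm{NP}$. Without it, the best ratio for \eqref{IQP} has exponent exactly one in $k$.

\begin{theorem}\label{th:threshold}
\leavevmode
\begin{enumerate}
\item[(i)] A solution of \eqref{IQP} with ratio $k+1$ can be found by solving $2k+1$ linear programs over $P$.
\item[(ii)] For every fixed $\eta\in(0,1)$, it is NP-hard to find a solution of \eqref{IQP} with ratio $k^{1-\eta}$, even if $U\le2$ and $N=O(k^2)$.
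\end{enumerate}
\end{theorem}

So the equivalence between \eqref{IQP} and \eqref{CQP} for fixed $k$ breaks down when $k$ grows. On instances with $U\le2$ and $N=O(k^2)$, the ratio is polylogarithmic in $k$ for the continuous problem and almost linear in $k$ for the integer problem. The same gap separates the integer problem with an even right-hand side from the general one.

A polynomial ratio survives if convex terms are allowed next to the concave ones.

\begin{theorem}\label{th:indef}
Consider \eqref{IQP} with coefficients $q_1,\dots,q_k\in\Z$ of arbitrary signs. A solution with ratio $61k^2$ can be found in deterministic polynomial time.
\end{theorem}

\subsection{Localization in regular matroids}

Theorem~\ref{th:main} rests on a property of TU matrices that does not refer to optimization. A subspace of $\R^N$ is \emph{regular} if it is the row space of a TU matrix. It is \emph{scaled regular} if it is the image of a regular subspace under a real diagonal matrix, which may be singular. For a matrix $B$, let $\absn B$ be the spectral norm of the matrix $(|B_{ij}|)$.

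\begin{theorem}\label{th:loc}
For $N\ge 2$, the orthogonal projection $\Pi$ onto any scaled regular subspace of $\R^N$ satisfies $\absn\Pi=O(\log^3N)$.
\end{theorem}

For general subspaces, $\absn\Pi$ can be of order $\sqrt N$. For the weighted cut space of a graph, $\Pi$ is the transfer current matrix, and the bound $O(\log^2N)$ is the localization theorem of Schild, Rao and Srivastava \cite{SRS18}. Our proof uses their theorem as its base case.

\section{Related problems and algorithms}

\subsection{Related problems}\label{sec:problems}

\paragraph{Problems with a fixed parameter.}
The algorithm of \cite{DP19} applies to every matrix with subdeterminants at most $\Delta$, and for fixed $k$ it solves a number of integer linear programs polynomial in $n$, $\Delta$ and $1/\epsilon$. Del Pia and Ma \cite{DM22} prove proximity results for the same problem. Quadratic programs with a fixed number of integer variables and of negative eigenvalues have an approximation scheme \cite{DP26a}. Over polytopes of fixed dimension, integer quadratic programs can be solved exactly \cite{AH26}, and integer polynomial programs have an approximation scheme (see \cite{Hil26} and its references). Algorithms that allow many nonconvex terms have been obtained for bounded treewidth and for block structures \cite{BM18,DK26,DP26b}. Our results assume no decomposition of this kind, and their guarantees are correspondingly weaker.

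\paragraph{Continuous problems with no fixed parameter.}
Vavasis \cite{Vav93} obtains ratio $O(n^2)$ for every quadratic function on a polytope. Theorem~\ref{th:indef} is an integer counterpart for separable functions and TU constraints. Bellare and Rogaway \cite{BR95} prove hardness of approximation for general quadratic programs.

For \eqref{CQP}, the task comes down to approximating a Euclidean diameter in dimension $k$ (Section~\ref{sec:gain}). Brieden et al.\ \cite{BGKKLS01} approximate the diameter within $O(\sqrt{k/\log k})$, and they show that this is optimal for convex bodies given by an oracle. Their algorithm yields the ratio $O(k/\log k)$ quoted above. See \cite{Bri02} for hardness results on explicitly given polytopes.

Better guarantees are known under central symmetry. Ye \cite{Ye99} gives a constant ratio for boxes. Nemirovski, Roos and Terlaky \cite{NRT99} maximize a quadratic form over $m$ concentric slabs within a factor $O(\log m)$. We use their rounding procedure as a subroutine.

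\paragraph{Regular matroids.}
Seymour's decomposition \cite{Sey80} has been used to carry several quantitative results from graphs to regular matroids. Examples are approximate max-flow min-cut theorems \cite{Gar94} and bounds on the number of short circuits \cite{GTV21}. As in \cite{GTV21}, the decomposition enters only our analysis, and the algorithm never computes it.

\subsection{Proof techniques}

The analyses in \cite{Vav92,DP19} bound the range of $f$ from below by means of one chord of $P$, chosen along the single most concave coordinate. With no mesh this loses a factor of order $k$, and a sharp form of that argument gives Theorem~\ref{th:threshold}(i). To do better we need a chord that is long in many coordinates at once.

We start by allowing each coordinate its own chord, and require only that the $k$ chords have a common midpoint. The best such family is found by linear programming. We then show that, for a TU matrix, one chord through the same midpoint performs on average almost as well as the whole family (Proposition~\ref{prop:spread}). When the variables are potential differences in a graph, this is a consequence of Bourgain's embedding theorem \cite{Bou85}. For general TU matrices we deduce it from Theorem~\ref{th:loc} and semidefinite duality. The deduction truncates a power series at logarithmic degree and applies Bernstein's inequality, a device we borrow from Pisier's bound on the Rademacher projection \cite[Chapter~2]{Pis89}.

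\subsection{Extensions and open questions}

We do not know whether the factor $\min\{U,\sqrt k\}$ in Theorem~\ref{th:main} can be replaced by a polylogarithmic one. All our results are for $\Delta=1$. Both Theorem~\ref{th:loc} and Theorem~\ref{th:threshold}(i) would be worth extending to bounded subdeterminants, but neither proof does so as it stands.

The hard instances in Theorem~\ref{th:threshold}(ii) use difference constraints, so integer network flows with quadratic costs may admit a better ratio. Finally, for indefinite objectives our bounds place the best exponent of $k$ between one and two.

\section{Approximation algorithm}\label{sec:alg}

In this section we prove Theorem~\ref{th:main}, assuming Theorem~\ref{th:loc}. We use the following standard facts \cite{Sch86,Oxl11}. Appending unit rows or columns preserves total unimodularity. A polytope defined by a TU matrix and an integral right-hand side has integral vertices. A subspace is regular if and only if each of its nonzero vectors of minimal support is a multiple of a $\{0,\pm1\}$ vector. Regularity is preserved when coordinates are deleted, and when they are required to vanish.

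The function $\absn\cdot$ is a norm. It is submultiplicative, it is at most the Frobenius norm, and it does not increase when we pass to a submatrix. On a block diagonal matrix it equals the largest value on a block.

\subsection{Description of the algorithm}

The first four steps work with the polytope $\bar P:=\{x:Wx\le w/g\}$, which has integral vertices and satisfies $P=g\bar P$.

\step1{Widths}
For $i=1,\dots,k$, compute a vertex of $\bar P$ that minimizes $x_i$ and one that maximizes $x_i$. Let $\rho_i\le U$ be the difference of the two optimal values.

\step2{Center}
Solve the linear program
\begin{equation}\label{eq:LP}
L:=\max\Big\{\sum_{i=1}^kq_i\rho_i\,v^i_i:\ x+v^i\in\bar P,\ x-v^i\in\bar P,\ i=1,\dots,k\Big\}
\end{equation}
in the variables $x,v^1,\dots,v^k\in\R^n$. Let $\bar x$ be the $x$-part of an optimal solution. Put $s:=w/g-W\bar x\ge0$ and
\[
K:=\{v:\bar x\pm v\in\bar P\}=\{v:|W_jv|\le s_j,\ j=1,\dots,m\},
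\]
where $W_j$ is the $j$th row of $W$. Compute $\delta_i:=\max\{v_i:v\in K\}$ for $i\le k$. Then $L=\sum_iq_i\rho_i\delta_i$.

\step3{Direction}
Set $p_i:=q_i\rho_i/\delta_i$ if $\delta_i>0$, and $p_i:=0$ otherwise. Let $J:=\{j:s_j>0\}$ and $Y:=\{v:W_jv=0\text{ for all }j\notin J\}$. Consider the semidefinite program
\begin{equation}\label{eq:SDP}
\sigma:=\max\Big\{\sum_{i=1}^kp_iX_{ii}:\ X\succeq0,\ \operatorname{range}X\subseteq Y,\ W_jXW_j^\top\le s_j^2,\ j\in J\Big\}.
\end{equation}
Solve it, and apply the rounding procedure of \cite{NRT99} to get a rational $\bar v\in K$ with
\begin{equation}\label{eq:NRT}
\sum_{i=1}^kp_i\bar v_i^2\ge\frac{\sigma}{4\ln(2m)}.
\end{equation}

\step4{Vertices}
Write each of $\bar x+\bar v$ and $\bar x-\bar v$ as a convex combination of at most $n+1$ vertices of $\bar P$. Let $\cS$ consist of the vertices found here and in Step~1, all multiplied by $g$.

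\step5{Linearization}
Let $\ell$ be the first-order Taylor polynomial of $f$ at $g\bar x$. Compute a vertex $x^\ell$ of $P$ that minimizes $\ell$. Return a point of $\cS\cup\{x^\ell\}$ with the smallest value of $f$.

\subsection{Operation count}

Steps 1, 2 and 5 solve $3k+2$ linear programs of polynomial size. Step~4 is the algorithmic form of Carath\'eodory's theorem \cite{Sch86}.

For completeness we recall the procedure used in Step~3. By diagonalization, an optimal $X$ can be written as $\sum_ry^r(y^r)^\top$, where the vectors $y^r\in Y$ are pairwise orthogonal for the form $\sum_ip_iv_i^2$. Every signed sum $y=\sum_r\pm y^r$ then satisfies $\sum_ip_iy_i^2=\sigma$. Let $\beta:=\sqrt{2\ln(2m)}$. For uniformly random signs,
\[
\mathbb E\sum_{j\in J}\cosh(\beta W_jy/s_j)\le me^{\beta^2/2}=2m^2 .
\]
The method of conditional expectations finds signs for which the sum is at most $2m^2$. These give $|W_jy|\le\beta s_j$ for all $j$. So $y/\beta$ lies in $K$ and has value $\sigma/(2\ln(2m))$.

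If $Y=\{0\}$ there is nothing to compute. Otherwise $K$ contains, and is contained in, balls of $Y$ centered at the origin whose radii have polynomial size. Hence \eqref{eq:SDP} can be solved to any prescribed accuracy in time polynomial in the input size and the number of bits required. Polynomially many bits suffice, since \eqref{eq:NRT} leaves a spare factor of two. The whole algorithm therefore runs in deterministic polynomial time.

\subsection{Correctness of the algorithm}

\subsubsection{One direction for all coordinates}

\begin{proposition}\label{prop:spread}
The value of \eqref{eq:SDP} satisfies $\sum_{i=1}^kp_i\delta_i^2\le O(\log^8N)\,\sigma$.
\end{proposition}

The proof works for all $p\ge0$ and $s\ge0$, but it needs total unimodularity. Indeed, if $W$ is a Hadamard matrix of order $k=n$ and $s,p$ are all-ones vectors, then every $\delta_i$ equals $1$, whereas $\sigma=1$.

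\begin{proof}
We can assume $Y\ne\{0\}$. Program \eqref{eq:SDP}, viewed on $Y$, is strictly feasible. By semidefinite duality, $\sigma$ is the infimum of $\sum_{j\in J}\lambda_js_j^2$ over all $\lambda\in\R^J_{>0}$ such that
\begin{equation}\label{eq:dual}
\sum_{i=1}^kp_iv_i^2\le\sum_{j\in J}\lambda_j(W_jv)^2\qquad\text{for all }v\in Y.
\end{equation}
Fix such a $\lambda$. Define $\phi(v):=(\sqrt{\lambda_j}\,W_jv)_{j\in J}$ and $Z:=\phi(Y)\subseteq\R^J$. Let $B:\R^J\to\R^k$ be the linear map that vanishes on $Z^\perp$ and satisfies
\[
B\phi(v)=(\sqrt{p_i}\,v_i)_{i\le k}\qquad\text{for all }v\in Y.
\]
By \eqref{eq:dual}, $B$ is well defined and has spectral norm at most one.

For each $i$, evaluate the last identity at a vector $v\in K$ with $v_i=\delta_i$. We get
\[
\sqrt{p_i}\,\delta_i\le\sum_{j\in J}|B_{ij}|\sqrt{\lambda_j}\,s_j,
\qquad\text{hence}\qquad
\sum_{i=1}^kp_i\delta_i^2\le\absn B^2\sum_{j\in J}\lambda_js_j^2.
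\]
It remains to show that $\absn B=O(\log^4N)$.

For $t\in\R$, consider the subspace
\[
Z_t:=\{(z,tBz):z\in Z\}\subseteq\R^J\times\R^k.
\]
It is a diagonal image of $\{((W_jv)_{j\in J},(v_i)_{i\le k}):v\in Y\}$. The latter is regular, because $W$ with $k$ unit rows appended is TU. Thus $Z_t$ is scaled regular.

Let the columns of $F$ be an orthonormal basis of $Z$, and put $C:=BF$, so that $B=CF^\top$ and $\|C\|\le1$. The columns of $\binom{F}{tC}$ form a basis of $Z_t$ with Gram matrix $I+t^2C^\top C$. The lower left block of the orthogonal projection onto $Z_t$ is therefore
\[
\Phi(t):=tC(I+t^2C^\top C)^{-1}F^\top.
\]
By Theorem~\ref{th:loc}, there is $\Theta=O(\log^3N)$ with $\absn{\Phi(t)}\le\Theta$ for all $t$.

For $|t|\le1/2$ we have
\[
\Phi(t)=\sum_{r\ge0}(-1)^rt^{2r+1}\,C(C^\top C)^rF^\top .
\]
Each matrix $C(C^\top C)^rF^\top$ has spectral norm at most one, so its Frobenius norm is at most $\sqrt N$. Let $d:=\lceil\log_2N\rceil$, and let $\Psi(t)$ be the sum of the terms with $r<d$. Then
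\[
\absn{\Psi(t)}\le\Theta+\sqrt N\,4^{-d}\le\Theta+1\qquad\text{for }|t|\le1/2 .
\]
Bernstein's inequality says that a real polynomial $\psi$ of degree at most $e$ satisfies $|\psi'(0)|\le2e\max_{|t|\le1/2}|\psi(t)|$. By composing with linear functionals, the same holds for polynomials with values in any normed space. Since $\Psi$ has degree less than $2d$ and $\Psi'(0)=B$, we conclude that $\absn B\le4d(\Theta+1)=O(\log^4N)$.
\end{proof}

\subsubsection{A long chord}

Define the squared diameter $\Gamma:=\max\{Q(x-y):x,y\in P\}$, and let $\mu:=\min\{U,\sqrt k\}$.

\begin{proposition}\label{prop:chord}
There are $a,b\in\cS$ with $Q(a-b)\ge\Gamma/(\Lambda\mu)$, where $\Lambda=O(\log^9N)$.
\end{proposition}

\begin{proof}
Assume $\Gamma>0$. We work in $\bar P$, whose squared diameter is $\bar\Gamma:=\Gamma/g^2$.

Let $y,y'\in\bar P$ attain $\bar\Gamma$. Take $x:=(y+y')/2$ and $v^i:=\pm(y-y')/2$, with the sign that makes $v^i_i\ge0$. This is feasible for \eqref{eq:LP}. Since $\rho_i\ge|y_i-y'_i|$, we get $L\ge\bar\Gamma/2$.

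Put $S:=\sum_iq_i\rho_i|\bar v_i|$. We have $|\bar v_i|\le\delta_i$, because $K$ is symmetric. From \eqref{eq:NRT} and Proposition~\ref{prop:spread} it follows that
\begin{equation}\label{eq:S}
S\ge\sum_{i=1}^kp_i\bar v_i^2\ge\frac1\Lambda\sum_{i=1}^kp_i\delta_i^2=\frac L\Lambda\ge\frac{\bar\Gamma}{2\Lambda}
\end{equation}
for some $\Lambda=O(\log^9N)$.

Let $M$ be the largest value of $Q(a-b)$ over pairs of vertices found in Steps 1 and 4. We show that $M\ge2S/\mu$. Together with \eqref{eq:S} and multiplication by $g$, this proves the proposition.

Regard the two convex combinations of Step~4 as random vertices $\xi^+$ and $\xi^-$ with means $\bar x\pm\bar v$. Their difference $\xi:=\xi^+-\xi^-$ is integral, has mean $2\bar v$, and satisfies $\mathbb E\,Q(\xi)\le M$. Integrality gives $\mathbb E\,\xi_i^2\ge\mathbb E|\xi_i|\ge2|\bar v_i|$. Hence
\[
M\ge2\sum_iq_i|\bar v_i|\ge\frac{2S}U .
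\]
Next, let $\gamma:=\max_iq_i\rho_i^2>0$. The vertices of Step~1 show that $M\ge\gamma$. From $\mathbb E\,\xi_i^2\ge4\bar v_i^2$ and the Cauchy--Schwarz inequality,
\[
M\ge4\sum_iq_i\bar v_i^2\ge\frac{4S^2}{\sum_iq_i\rho_i^2}\ge\frac{4S^2}{k\gamma}.
\]
Multiplying the last two lower bounds on $M$ gives $M\ge2S/\sqrt k$.
\end{proof}

\subsubsection{A lower bound on the gain}\label{sec:gain}

Consider either \eqref{CQP}, or \eqref{IQP} with $g\ge2$. Let $R:=f_{\max}-f_{\min}$ be the range of that problem, and let $G$ be the gain of the returned point.

On $P$ we have $\ell(x)-f(x)=Q(x-g\bar x)\in[0,\Gamma]$. If $x^*$ is optimal, then
\[
f(x^\ell)\le\ell(x^\ell)\le\ell(x^*)\le f_{\min}+\Gamma .
\]
Therefore $R\le G+\Gamma$.

Now take $a,b$ from Proposition~\ref{prop:chord}. Set $\theta:=1/2$ for \eqref{CQP}, and $\theta:=\lfloor g/2\rfloor/g\in[1/3,1/2]$ for \eqref{IQP}. Since $a,b\in g\Z^n$, the point $(1-\theta)a+\theta b$ is feasible in both cases. Thus
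\begin{align*}
f_{\max}&\ge(1-\theta)f(a)+\theta f(b)+\theta(1-\theta)Q(a-b)\\
&\ge\min\{f(a),f(b)\}+\frac{2\Gamma}{9\Lambda\mu}.
\end{align*}
So $\Gamma\le\frac92\Lambda\mu G$, and $R\le(1+\frac92\Lambda\mu)G$. The returned point is a vertex of $P$, hence integral. Theorem~\ref{th:main} follows.

\section{Localization}\label{sec:loc}

In this section we prove Theorem~\ref{th:loc}. We rely on three published results. For matroid terminology we refer to \cite{Oxl11}. The row space of a matrix \emph{represents} its column matroid, and the minimal nonempty supports in that space are the cocircuits.

\begin{fact}[Schild, Rao and Srivastava \cite{SRS18}]\label{f:srs}
Let $A$ be the signed edge-vertex incidence matrix of a graph with $\nu\ge2$ vertices, and let $D$ be a positive diagonal matrix. The orthogonal projection $\Pi$ onto the column space of $DA$ satisfies $\absn\Pi=O(\log^2\nu)$.
\end{fact}

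Loops, parallel edges and several components cause no difficulty. Loops give zero coordinates, components give diagonal blocks, and merging parallel edges by adding their conductances leaves $\absn\Pi$ unchanged.

\begin{fact}[Seymour \cite{Sey80}, in the tree form of Dinitz and Kortsarz \cite{DiK14}]\label{f:sey}
For every regular matroid $\mathcal M$ with ground set $E$ there is a tree whose nodes are matroids, with the following properties.
\begin{enumerate}
\item[(a)] Each node is graphic, cographic, or obtained from $R_{10}$ by deleting elements and adding parallel elements.
\item[(b)] Nonadjacent nodes have disjoint ground sets. Two adjacent nodes share no element, or one element that is a loop in neither, or three elements that form a circuit in both.
\item[(c)] The set $E$ consists of the elements that lie in a single node, and $\mathcal M$ is the result of the $1$-, $2$- and $3$-sums along the edges of the tree. That is, the cocycles of $\mathcal M$ are the restrictions to $E$ of the binary vectors that restrict to a cocycle on every node.
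\end{enumerate}
\end{fact}

\begin{fact}[Brylawski and Lucas, see {\cite[Chapter~6]{Oxl11}}]\label{f:unique}
Two real subspaces that represent the same binary matroid differ by a nonsingular diagonal scaling.
\end{fact}

Let $\Theta(N)$ be the supremum of $\absn\Pi$ over all scaled regular subspaces with at most $N$ coordinates. We have $\Theta(1)=1$, and we will show that
\begin{equation}\label{eq:rec}
\Theta(N)\le\Theta(\lfloor N/2\rfloor)+O(\log^2N)\qquad\text{for }N\ge2 .
\end{equation}
This implies Theorem~\ref{th:loc}.

Let $V\subseteq\R^E$ be scaled regular with $|E|\le N$, and let $\Pi$ be the projection onto $V$. Coordinates that are scaled by zero give zero rows and columns of $\Pi$, and we delete them. Then $V$ represents a regular matroid $\mathcal M$, to which we apply Fact~\ref{f:sey}.

\subsection{Decomposition}

Represent each node by a regular subspace. By (b), the sets that a node shares with different neighbors are disjoint. After changing signs of coordinates, we may thus assume that each shared circuit $\{1,2,3\}$ has the dependency $z_1+z_2+z_3=0$ in both of its nodes. The subspaces of two adjacent nodes now have the same projection on the shared set. This projection is $\{0\}$, or $\R$, or the plane $z_1+z_2+z_3=0$.

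The \emph{glued space} of a subtree is the space of real vectors, indexed by all elements of its nodes, whose restriction to each node lies in the subspace of that node. The \emph{binary glued space} is defined in the same way from the cocycle spaces. Since adjacent projections agree, every vector in the subspace of one node extends to the glued space.

\begin{claim}\label{c:glue}
The glued space of a subtree is regular, and it represents the same matroid as the binary glued space.
\end{claim}

\begin{cpf}
In each node, an integral vector of the subspace reduces modulo two to a cocycle. Conversely, a cocycle is a disjoint union of cocircuits, so it is the reduction of a $\{0,\pm1\}$ vector of the subspace.

Both statements carry over to the glued spaces. For the first this is clear. For the second, lift the given binary vector on each node separately. On a shared set, a $\{0,\pm1\}$ lift is determined up to an overall sign. Going outward from one node, we can therefore negate lifts so that they all agree.

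The glued space is rational, so the support of each of its nonzero vectors contains the support of a primitive integral vector of the space. The reduction of that vector is nonzero. Hence the two glued spaces have the same minimal nonempty supports, and each of these is the support of a $\{0,\pm1\}$ vector of the real space.
\end{cpf}

Choose a node such that each component left by its removal contains at most $N/2$ elements of $E$. Let $V_0$ be the subspace of this node, and let $E_0$ be its set of elements in $E$. Number the components $1,\dots,t$. For the $j$th component, let $E_j$ be its set of elements in $E$, and let $T_j$ be the set it shares with the chosen node. Let $V_j$ be the projection of its glued space on $E_j\cup T_j$. This is a regular subspace by Claim~\ref{c:glue}. The spaces $V_0$ and $V_j$ have the same projection on $T_j$, which we call $Z_j$.

By Claim~\ref{c:glue} and Facts \ref{f:sey} and \ref{f:unique}, there are nonsingular diagonal matrices $D_0,\dots,D_t$ with
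\[
V=\big\{(D_0z^0_{E_0},\dots,D_tz^t_{E_t}):\ z^j\in V_j\ (j\ge0),\ \ z^j_{T_j}=z^0_{T_j}\ (j\ge1)\big\}.
\]
For $j\ge1$, define
\[
V_j^\circ:=\{D_jz_{E_j}:z\in V_j,\ z_{T_j}=0\}\subseteq\R^{E_j}.
\]
This subspace is scaled regular. For $\tau\in Z_j$, the set $\{D_jz_{E_j}:z\in V_j,\ z_{T_j}=\tau\}$ is a translate of $V_j^\circ$. Let $H_j\tau$ be its shortest vector. The map $H_j$ is linear, and its image is orthogonal to $V_j^\circ$. We obtain the orthogonal decomposition
\begin{equation}\label{eq:orth}
\begin{aligned}
V&=V'\oplus V_1^\circ\oplus\dots\oplus V_t^\circ,\\
V'&:=\{(D_0z_{E_0},H_1z_{T_1},\dots,H_tz_{T_t}):z\in V_0\}.
\end{aligned}
\end{equation}
The spaces $V_j^\circ$ live on disjoint sets of at most $N/2$ coordinates. So the projection $\Pi'$ onto $V'$ satisfies
\begin{equation}\label{eq:split}
\absn\Pi\le\absn{\Pi'}+\Theta(\lfloor N/2\rfloor).
\end{equation}

\subsection{Reduction to a single node}

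A resistor network with three terminals behaves like a triangle with nonnegative conductances. The next claim is the corresponding statement for regular subspaces.

\begin{claim}\label{c:triangle}
For each $j\ge1$ there are numbers $a_e\ge0$, $e\in T_j$, such that
\[
\|H_j\tau\|^2=\sum_{e\in T_j}a_e\tau_e^2\qquad\text{for all }\tau\in Z_j.
\]
\end{claim}

\begin{cpf}
This is immediate if $|T_j|\le1$, so let $T_j=\{1,2,3\}$. The functions $\tau_1^2,\tau_2^2,\tau_3^2$ form a basis of the quadratic forms on the plane $Z_j$. Hence the identity holds for unique real numbers $a_1,a_2,a_3$, and only their signs are in question.

Let $V_j$ be the row space of a TU matrix $A$ with full row rank $r\ge 2$. Give each $e\in E_j$ the weight $\omega_e:=(D_j)_{ee}^2$, and treat $\omega_1,\omega_2,\omega_3$ as variables. Write $\omega^I:=\prod_{e\in I}\omega_e$. We compute in two ways the determinant of the quadratic form $y\mapsto\sum_e\omega_e(A^\top y)_e^2$ on $\R^r$.

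By the Cauchy--Binet formula and total unimodularity, the determinant is the sum of $\omega^I$ over all column bases $I$ of $A$.

Alternatively, use coordinates on $\R^r$ whose first two are $\tau_1=(A^\top y)_1$ and $\tau_2=(A^\top y)_2$. On the subspace $\tau_1=\tau_2=0$, the form is positive definite and does not involve $\omega_1,\omega_2,\omega_3$. Minimizing over the remaining coordinates shows that the Schur complement is the form $\sum_{e=1}^3(a_e+\omega_e)\tau_e^2$, where $\tau_3=-\tau_1-\tau_2$. Therefore
\begin{equation}\label{eq:det}
\sum_{I\text{ basis}}\omega^I=\kappa\sum_{1\le e<e'\le3}(a_e+\omega_e)(a_{e'}+\omega_{e'})
\end{equation}
for some $\kappa>0$ that is independent of $\omega_1,\omega_2,\omega_3$.

Let $I\subseteq E_j$ be independent of size $r-1$. The elements that extend $I$ to a basis form a cocircuit. In a binary matroid, a cocircuit meets the circuit $T_j$ in zero or two elements. For $e\in T_j$, let $b_e\ge0$ be the sum of $\omega^I$ over those $I$ for which this intersection is $T_j\setminus\{e\}$.

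Comparing the coefficients of the monomial $\omega_1$ in \eqref{eq:det} gives $b_2+b_3=\kappa(a_2+a_3)$. The monomials $\omega_2$ and $\omega_3$ give the two analogous equations. The three equations imply $\kappa a_e=b_e\ge0$ for each $e$.
\end{cpf}

Define
\[
\hat V:=\big\{\big(D_0z_{E_0},(\sqrt{a_e}\,z_e)_{e\in T_1\cup\dots\cup T_t}\big):z\in V_0\big\},
\]
and let $\hat\Pi$ be the orthogonal projection onto $\hat V$.

\begin{claim}\label{c:transfer}
We have $\absn{\Pi'}\le2\absn{\hat\Pi}$.
\end{claim}

\begin{cpf}
By Claim~\ref{c:triangle}, the assignment $(\sqrt{a_e}\,\tau_e)_{e\in T_j}\mapsto H_j\tau$, for $\tau\in Z_j$, is a well-defined linear isometry on a subspace of $\R^{T_j}$ of dimension at most two. Extend it by zero on the orthogonal complement to a map $G_j:\R^{T_j}\to\R^{E_j}$. The Frobenius norm of $G_j$ is at most $\sqrt2$.

Let $G$ be block diagonal with blocks $I,G_1,\dots,G_t$, so that $\absn G\le\sqrt2$. By \eqref{eq:orth}, $G$ maps $\hat V$ isometrically onto $V'$. Hence $\Pi'=G\hat\Pi G^\top$, and the claim follows from submultiplicativity.
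\end{cpf}

\begin{claim}\label{c:base}
We have $\absn{\hat\Pi}=O(\log^2N)$.
\end{claim}

\begin{cpf}
Delete the coordinates with $a_e=0$. These include all of $T_j$ when $E_j=\emptyset$, so at most $3N$ coordinates remain. Now $\hat V$ represents a restriction of the chosen node. This matroid is graphic, or cographic, or has rank at most five.

In the last case, the Frobenius norm of $\hat\Pi$ is at most $\sqrt5$. In the graphic case, Fact~\ref{f:unique} shows that $\hat V$ is, up to signs of coordinates, a positively scaled cut space of a graph with at most $6N$ vertices. Fact~\ref{f:srs} then gives the bound. In the cographic case the same argument applies to $\hat V^\perp$, whose projection is $I-\hat\Pi$.
\end{cpf}

Inequality \eqref{eq:split} and Claims \ref{c:transfer} and \ref{c:base} yield \eqref{eq:rec}, and Theorem~\ref{th:loc} is proved.

\section{The case of an arbitrary right-hand side}\label{sec:integer}

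We now prove Theorems \ref{th:threshold} and \ref{th:indef}. In this section $f_{\max}$, the gain and the range $R=f_{\max}-f_{\min}$ refer to \eqref{IQP}. We write $l_i$ and $u_i$ for the minimum and the maximum of $x_i$ on $P$.

If $g=1$, a chord between integral points need not contain another integral point. Following \cite{DP19}, we round its midpoint inside a unit box. We need the exact effect of this rounding.

\begin{lemma}\label{lem:mid}
Let the $q_i$ have arbitrary signs. Given $a,b\in P\cap\Z^n$, one can find in polynomial time points $y^r\in P\cap\Z^n$ and convex multipliers $\lambda_r$ such that
\[
\sum_r\lambda_rf(y^r)-\frac{f(a)+f(b)}2=\sum_{i=1}^kq_i\Big\lfloor\frac{(a_i-b_i)^2}4\Big\rfloor .
\]
\end{lemma}

\begin{proof}
Let $c:=(a+b)/2$. The polytope $\{x\in P:\lfloor c_i\rfloor\le x_i\le\lceil c_i\rceil,\ i\le k\}$ has integral vertices. Write $c$ as a convex combination $\sum_r\lambda_ry^r$ of them. Then $\sum_r\lambda_r(y^r_i)^2$ equals $c_i^2$ if $a_i-b_i$ is even, and $c_i^2+1/4$ if it is odd. On the other hand, $(a_i^2+b_i^2)/2=c_i^2+(a_i-b_i)^2/4$. The linear terms of $f$ cancel, and the identity follows.
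\end{proof}

\subsection{Concave objectives}

\begin{proof}[Proof of Theorem~\ref{th:threshold}]
(i) With $2k$ linear programs, find vertices of $P$ that attain $l_i$ and $u_i$ for each $i\le k$. Let
\[
\gamma:=\max_{i\le k}q_i\big\lfloor(u_i-l_i)^2/4\big\rfloor .
\]
Apply Lemma~\ref{lem:mid} to the two vertices found for an index that attains $\gamma$. All terms on the right-hand side are nonnegative, so the better of the two vertices has gain at least $\gamma$.

The function $\ell(x):=f(x)-\sum_iq_i(x_i-l_i)(u_i-x_i)$ is affine, and $\ell\le f\le\ell+k\gamma$ on $P\cap\Z^n$. One more linear program gives a vertex that minimizes $\ell$. Its objective value is at most $f_{\min}+k\gamma$. The best of the $2k+1$ vertices thus has gain at least
\[
\max\{\gamma,\ R-k\gamma\}\ge R/(k+1).
\]

(ii) Take a graph on $k$ vertices with stability number $\alpha^*$. Introduce variables $x_v,a_v,b_v$ for each vertex $v$, and consider
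\begin{align*}
\min\quad&-\sum_v(x_v^2+x_v)\\
\text{s.t.}\quad&x_v=b_v-a_v,\quad0\le a_v\le1,\quad0\le b_v\le1&&\text{for each vertex }v,\\
&b_u\le a_v,\quad b_v\le a_u&&\text{for each edge }uv.
\end{align*}
In the columns of $a$ and $b$, every row has at most one $+1$, at most one $-1$, and no other nonzero entry. Each $x_v$ occurs in a single equation. So the matrix is TU, and it remains TU when the equations are written as pairs of inequalities. Moreover $U\le2$ and $N=O(k^2)$.

At an integral feasible point we have $x_v\in\{-1,0,1\}$, and the objective value is $-2|I|$ for $I:=\{v:x_v=1\}$. The set $I$ is stable, because its members have $a_v=0$ and $b_v=1$. Conversely, every stable set $I$ arises in this way: take $(a_v,b_v)=(0,1)$ on $I$ and $(a_v,b_v)=(1,0)$ elsewhere.

Hence $f_{\max}=0$ and $R=2\alpha^*$. A solution with ratio $k^{1-\eta}$ gives a stable set of size at least $\alpha^*/k^{1-\eta}$. Finding such a set is NP-hard \cite{Has99,Zuc07}.
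\end{proof}

\subsection{Indefinite objectives}

When the $q_i$ have both signs, the terms in Lemma~\ref{lem:mid} can cancel. The next lemma lets us isolate a single term.

\begin{lemma}\label{lem:isolate}
Suppose that $u_i-l_i\ge2$, and that no $x_j$ with $j\le k$ and $j\ne i$ is an affine function of $x_i$ on $P$. Then one can find in polynomial time $a,b\in P\cap\Z^n$ such that $a_i-b_i=2$ and $|a_j-b_j|\le1$ for all other $j\le k$.
\end{lemma}

\begin{proof}
Let $t:=l_i+1$. The hyperplane $x_i=t$ meets the relative interior of $P$. By assumption, each other $x_j$ with $j\le k$ is nonconstant on the intersection of this hyperplane with the affine hull of $P$.

Compute a rational point in the relative interior of $P$ with $x_i=t$. Compute also a direction of the above intersection along which all these $x_j$ change. A sufficiently small step, of polynomial size, gives a point $y$ in the relative interior of $P$ with $y_i=t$ and $y_j\notin\Z$ for all other $j\le k$.

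The polytope
\[
\{x\in P:\ t-1\le x_i\le t+1,\ \ \lfloor y_j\rfloor\le x_j\le\lceil y_j\rceil\text{ for }j\le k,\ j\ne i\}
\]
contains a relative neighborhood of $y$ in $P$. So it has points with $x_i>t$ and points with $x_i<t$. Its vertices are integral, and we take as $a$ and $b$ vertices that maximize and minimize $x_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:indef}]
We first simplify $f$ without changing its values on $P\cap\Z^n$. If $u_i-l_i\le1$, replace $x_i^2$ by $(l_i+u_i)x_i-l_iu_i$. Then, as long as some nonlinear variable $x_j$ is an affine function of another nonlinear variable on $P$, substitute this function for $x_j$ in $f$. The coefficients may become rational, which is harmless. These operations do not increase $k$. If no nonlinear variable remains, one linear program solves the problem. Otherwise Lemma~\ref{lem:isolate} applies to every nonlinear variable.

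Let $Q(x,y):=\sum_{i\le k}q_ix_iy_i$, and let $\pi$ be the projection on the nonlinear variables. We compute the following points of $P\cap\Z^n$.
\begin{enumerate}
\item[(a)] For each $i\le k$, the two points of Lemma~\ref{lem:isolate}.
\item[(b)] A vertex $x^0$, and vertices $x^1,\dots,x^d$ with $d\le k$, such that for every $x\in P$ we have $\pi(x-x^0)=\sum_{r=1}^dc_r\,\pi(x^r-x^0)$ with all $|c_r|\le2$. This is a $2$-approximate barycentric spanner of $\pi(P-x^0)$. It can be computed with polynomially many linear optimizations over $P$ \cite{AK08}.
\item[(c)] For $r=1,\dots,d$, a minimizer and a maximizer over $P$ of the affine function $x\mapsto Q(x^r-x^0,x-x^0)$.
\item[(d)] A minimizer and a maximizer over $P$ of the affine function $\ell(x):=f(x)+Q(x-x^0)$.
\end{enumerate}
Let $\cS$ consist of these points, together with the points that Lemma~\ref{lem:mid} produces from every pair of them. We return a minimizer of $f$ on $\cS$. Its gain is at least $D:=\max_{\cS}f-\min_{\cS}f$, so it suffices to show that $R\le61k^2D$.

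For any two points $a,b$ from (a)--(d), the left-hand side in Lemma~\ref{lem:mid} has absolute value at most $D$. The pairs in (a) therefore give $|q_i|\le D$ for all $i$. For an arbitrary pair we get
\[
|Q(a-b)|\le4D+\sum_i|q_i|\le(k+4)D .
\]
Now use the identity $2Q(a-x^0,b-x^0)=Q(a-x^0)+Q(b-x^0)-Q(a-b)$, with $a=x^r$ and $b$ one of the points in (c). It shows that
\[
|Q(x^r-x^0,x-x^0)|\le\tfrac32(k+4)D\qquad\text{for all }x\in P .
\]
By (b), it follows that $|Q(x-x^0)|\le3k(k+4)D$ on $P$. In other words, $|f-\ell|\le3k(k+4)D$ on $P$.

By (d), the range of $\ell$ on $P$ is then at most $D+6k(k+4)D$. We conclude that
\[
R\le\big(1+12k(k+4)\big)D\le61k^2D. \qedhere
\]
\end{proof}

\end{document}
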